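# When Genuine Modification Masks Misreporting: The Sample Complexity of Auditing Many Features at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who are paid according to the features they report can be audited through the causal descendants of those features, because a false report leaves the descendants unchanged. Existing guarantees for such audits cover one misreported feature with truthful confounders. In this paper, we ask what happens when $d$ binary features, which confound one another, can all be misreported. With additive effects, a single descendant still identifies every misreporting rate. However, genuine modification can now cancel the evidence of misreporting almost perfectly. For any $m\le d/2$ descendants, there is an agent with a misreporting rate of at least 25% on half of the features who cannot be told apart from an honest agent with fewer than $e^{\Omega(d/m)}/\mathrm{poly}(d)$ samples. This exponent is optimal. More generally, we determine the minimax sample complexity for every effect matrix, feature and accuracy, up to polynomial factors and constants in the exponent. It is governed by leverage scores, so a weak descendant with few causes can be exponentially more useful than a strong descendant with many.

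## 1 Introduction

When a model allocates resources according to reported features, an agent can respond by changing the true features (*genuine modification*) or by changing only the reports (*misreporting*). Zapzalka et al. [1] showed how to separate the two. Misreporting dilutes the apparent effect of a feature on its causal descendants, and genuine modification does not. Comparing the apparent effect with the effect in unmanipulated data therefore identifies the misreporting rate, whatever genuine modification has taken place.

Their motivating application is upcoding in Medicare Advantage, where private insurers are paid according to their enrollees' diagnoses. The data in [1] contain 83 payment diagnoses, and an insurer has reason to inflate all of them. The theory in [1] treats one diagnosis at a time and needs truthful confounders, which the authors obtain by keeping only enrollees who have just left government coverage. For other enrollees, the natural confounders of a diagnosis are further diagnoses reported by the same insurer.

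In this work, we ask whether genuine modification remains harmless when all features can be misreported. It does not. If diagnoses are positively correlated, reporting one of them makes the others more credible. This raises its apparent effect, while its own false reports lower it. We show that a suitable population makes these two biases cancel up to an exponentially small error, and we determine how small the error can be.

We make four contributions. (1) We show that one descendant identifies the rates of all features that affect it. (2) Our main result gives upper and lower bounds on the sample complexity that match up to polynomial factors and constants in the exponent, for every matrix of causal effects. (3) We deduce that $\Theta(d/\log d)$ suitably chosen descendants are necessary and sufficient to audit $d$ features with polynomially many samples. (4) We give a closed-form estimator whose error bound can be computed from the reports, so a decision-maker can rule out masking.

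## 2 Related Work

**Causal Audits of Strategic Agents.** Strategic classification studies prediction rules that anticipate manipulation [2, 3]. Recent work motivated by Medicare selects features for such rules [4] or monitors coding over time [5]. Chang et al. [6] rank agents by their propensity to game. The closest work is [1], from which we take the estimand, the random misreporting mechanism and the use of descendants. It proves identifiability and asymptotic normality for one misreported feature. We know of no earlier sample complexity bounds, upper or lower, for the simultaneous problem.

**Misclassified Regressors.** The bias caused by a misclassified binary regressor was computed by Aigner [7]. Error rates for one such regressor can be identified with instruments [8, 9, 10] or with restrictions on the propensity model [11]. Recent work handles two misclassified exposures using gold-standard data [12], and a misclassified confounder using three proxies [13]. We have one report per feature, no validation data and no parametric model for the true features, and our concern is the dependence on $d$.

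**Distributions That Hide Measurement Error.** Normality obstructs identification in linear errors-in-variables models [14]. Under binomial thinning, the Poisson law is characterized by a weak form of independence between the lost and retained parts [15]. The example in Section 5 is a finite version of this Poisson phenomenon. No exact obstruction exists in our model, and our task is to quantify approximate ones for arbitrary effects. Population recovery [16] also passes an arbitrary law on the cube through a product channel, but there the channel is known.

**Tools.** Lemma 1 is an identity in the style of Robbins [17] and Chen [18]. Our lower bound integrates a posterior score by parts, as in [19], and our estimator is a minimum-distance estimator in the spirit of [20]. We use ridge leverage scores [21] and the reweighting lemma of Cohen et al. [22].

## 3 Preliminaries

**Setup.** We audit one agent at a time, within a fixed stratum of any covariates that cannot be manipulated. Let $X^*\in\{0,1\}^d$ be the true features, $X\in\{0,1\}^d$ the reported features, and $Y\in[0,1]^m$ the descendants. The decision-maker observes $n$ independent copies of $(X,Y)$. We write $x^j$ for $x$ with its $j$th coordinate set to 1, and $e_j$ for a standard basis vector.

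**Running example.** In Medicare, $X^*$ lists an enrollee's conditions and $X$ the submitted diagnoses. The vector $Y$ records outcomes such as death or hospitalization. Through care and selection, an insurer influences both the prevalence of conditions and how often they occur together.

**Assumptions.** Each feature is misreported by the mechanism of [1].

**Assumption 1 (Random Misreporting).** $X_j=\max(X_j^*,Z_j)$, where the $Z_j\sim\mathrm{Bernoulli}(\mu_j)$ are independent of each other and of $(X^*,Y)$, and $\mu_j\le 1/2$.

**Assumption 2 (Invariant Additive Effects).** $\mathbb E[Y\mid X^*]=b+BX^*$. The matrix $B\in\mathbb R^{m\times d}$, with columns $\beta_1,\dots,\beta_d$, is known, and each of its rows has $\ell_1$ norm at most $1/2$.

Knowing $B$ corresponds to having unlimited unmanipulated data. As in [1], effects are shared across agents, while the baseline $b$ need not be. Boundedness of $Y$ already limits the row norms to 1.

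**Assumption 3 (Overlap).** For a fixed $\eta\in(0,1/5]$ and all $j$, $\;\eta\le P(X_j^*=1\mid X^*_{-j})\le 1-\eta$.

An *agent* is any distribution satisfying Assumptions 1–3. Genuine modification is thus the freedom to choose the law of $X^*$. An agent is *honest* if $\mu=0$.

**Definition 1 (Misreporting Rate).** $\mathrm{MR}_j=P(X_j^*=0\mid X_j=1)$.

With $k_j:=\mu_j/(1-\mu_j)\in[0,1]$ and $q_j:=P(X_j=0)$, we have
$$\mathrm{MR}_j=k_j\,\frac{q_j}{1-q_j}.\tag{1}$$

**Definition 2 (Sample Complexity).** $n_j(\varepsilon)$ is the least $n$ for which some estimator is within $\varepsilon$ of $\mathrm{MR}_j$ with probability at least $2/3$, for every agent.

## 4 Estimating Many Misreporting Rates

Section 4.1 establishes identifiability and defines our estimator. Section 4.2 characterizes the sample complexity, Section 4.3 draws consequences for the choice of descendants, and Section 4.4 shows how to rule out masking. All proofs are in Appendix A.

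### 4.1 Identification and the halfspace estimator

We start by expressing the bias from misreporting in terms of the reports.

**Lemma 1 (Moment identity).** For every agent and every $h:\{0,1\}^d\to\mathbb R$,
$$\mathbb E\big[h(X)(Y-b-BX)\big]+\sum_{j}k_j\beta_j\,\mathbb E\big[(1-X_j)h(X^j)\big]=0.\tag{2}$$

**Theorem 1 (Identifiability).** If $\beta_j\neq0$, then $\mathrm{MR}_j$ is identifiable through (1) and
$$k_j\beta_j=\frac{P(X=e_j)}{P(X=0)}\Big(\beta_j-\mathbb E[Y\mid X=e_j]+\mathbb E[Y\mid X=0]\Big).$$

This formula uses two cells that may be exponentially rare, so we estimate from a richer set of moments.

**Approach.** Let $\mathcal H$ be the set of halfspace indicators $\mathbf 1\{\langle a,x\rangle\ge t\}$ on $\{0,1\}^d$. Let $\Gamma(h;b',k')\in\mathbb R^m$ be the left side of (2) with $(b',k')$ in place of $(b,k)$, and let $\hat\Gamma$ be its sample version. The *halfspace estimator* takes
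$$(\hat b,\hat k)\in\arg\min_{b'\in[0,1]^m,\;k'\in[0,1]^d}\ \max_{h\in\mathcal H}\|\hat\Gamma(h;b',k')\|_\infty$$
and substitutes $\hat k_j$ and the sample frequency $\hat q_j$ into (1), returning 0 if $\hat q_j=1$. It needs no knowledge of $\varepsilon$ or $\eta$.

### 4.2 Characterizing the sample complexity

Misreporting is hard to detect when no single feature dominates its effect on any linear combination of descendants. The next definition measures how evenly an agent can spread that effect.

**Definition 3 (Masking Exponent).** For $\kappa\ge1$, a matrix $V\in\mathbb R^{m\times d}$ is *$\kappa$-flat* if
$$\kappa\|V^\top u\|_\infty^2\le\|V^\top u\|_2^2+e^{-\kappa}\|u\|_2^2\quad\text{for all }u\in\mathbb R^m.\tag{3}$$
For $\beta_j\ne0$ and $\varepsilon\in(0,1]$, the *masking exponent* $\kappa_j(\varepsilon)$ is the largest $\kappa$ such that $B\,\mathrm{diag}(w)$ is $\kappa$-flat for some $w\in[0,1]^d$ with $w_j\ge\varepsilon$.

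Condition (3) says that each column $v_i$ has ridge leverage score $v_i^\top(VV^\top+e^{-\kappa}I)^{-1}v_i\le1/\kappa$. Every matrix is 1-flat. The maximum exists by compactness, since (3) forces $\kappa\le d+(\varepsilon\|\beta_j\|_2)^{-2}$.

Our first main step shows that flat misreporting can be masked. Let $c_0=1/30000$.

**Lemma 2 (Masking).** Let $w\in[0,1]^d$ and let $B\,\mathrm{diag}(w)$ be $\kappa$-flat. In each case below, there are two agents whose laws of $(X,Y)$ are within total variation distance $4md\,e^{-c_0\kappa}$, and each of whom has $\mathrm{MR}_j\ge k_j/4$ for all $j$.

(a) One agent has $k=w$ and the other is honest.

(b) Provided $\sum_{l,j}|B_{lj}|\le1$, the agents have the same baseline, and for each $j$ one has $k_j=w_j$ and the other has $k_j=0$.

The construction gives the true features a latent common cause of dimension $m$, with odds that are linear in it. The bias from misreporting then equals a constant plus the score of the latent posterior, up to a small term, and the score averages to almost zero.

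Our second main step shows that no population can do substantially better.

**Lemma 3 (Limits of masking).** Let $X\in\{0,1\}^d$ satisfy $\theta\le P(X_j=1\mid X_{-j})\le1-\theta$ for all $j$, where $0<\theta\le 1/2$. For every nonzero $v\in\mathbb R^d$ and every $\lambda\in\mathbb R$,
$$\max_{h\in\mathcal H}\Big|\mathbb E\Big[\sum_jv_j(1-X_j)h(X^j)-\lambda h(X)\Big]\Big|\ \ge\ \|v\|_\infty\exp\Big(-C_\theta\frac{\|v\|_2^2}{\|v\|_\infty^2}\Big),$$
where $C_\theta=4\theta^{-2}(10+4\ln(1/\theta))$.

This bound has no explicit dependence on $d$. Together, the two lemmas give our main result.

**Theorem 2 (Sample complexity).** There are an absolute constant $c>0$ and a constant $C$ depending only on $\eta$ such that, for every $B$, every $j$ with $\beta_j\neq0$, and every $\varepsilon\in(0,1/10]$,
$$\frac{e^{c\,\kappa_j(\varepsilon)}}{12\,md}\ \le\ n_j(\varepsilon)\ \le\ (md)^2\,e^{C\kappa_j(\varepsilon)}.$$
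The halfspace estimator attains the upper bound. If $\sum_{l,i}|B_{li}|\le1$, which is automatic when $m=1$, the lower bound holds even for estimators that are given the baseline $b$.

Imitating an honest agent in Lemma 2(a) uses a shift in the baseline. The last sentence of Theorem 2 shows that estimating an individual rate is hard even without such a shift.

### 4.3 Choosing descendants

For a descendant $l$ with $B_{lj}\ne0$, define its *effective number of causes*
$$K_{lj}(\varepsilon):=\sum_{i=1}^d\min\Big\{1,\frac{B_{li}^2}{\varepsilon^2B_{lj}^2}\Big\}.$$

**Corollary 1 (One descendant).** For every such $l$,
$$\kappa_j(\varepsilon)\le\max\Big\{K_{lj}(\varepsilon)+1,\ 2\ln\frac1{\varepsilon|B_{lj}|}\Big\}.$$
If $m=1$, then also $\kappa_j(\varepsilon)\ge K_{1j}(\varepsilon)$.

For one misreported feature, [1] recommends the descendant with the largest effect. Here that advice can fail badly. A descendant on which every feature has effect $1/(2d)$ has $K_{1j}=d$, so it requires exponentially many samples. A descendant affected only by feature $j$ requires polynomially many, even if its effect is $d^{-10}$.

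**Corollary 2 (Number of descendants).** Let $m\le d/2$.

(a) For every $B$, some agent has $\mathrm{MR}_j\ge1/4$ for at least half of the features and is within total variation distance $4md\,e^{-c_0d/(2m)}$ of an honest agent.

(b) For some $B$, we have $n_j(\varepsilon)\le(d/\varepsilon)^{C'}e^{C'd/m}$ for all $j$ and all $\varepsilon\le 1/10$, where $C'$ depends only on $\eta$.

At any fixed accuracy $\varepsilon\le1/10$, the best choice of $m$ descendants therefore audits all features with $\mathrm{poly}(d)$ samples if and only if $m=\Omega(d/\log d)$.

### 4.4 Ruling out masking

The lower bounds concern worst-case populations. The reports themselves can show that a given population is benign. Define
$$H:=\mathrm{diag}(q)-\mathrm{Cov}(X),\qquad \gamma_l:=\mathrm{Cov}\big(X,(BX-Y)_l\big),\qquad z_l:=(k_jB_{lj})_{j\le d}.$$
Let $\hat H$ and $\hat\gamma_l$ be the sample versions of $H$ and $\gamma_l$.

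**Theorem 3 (Covariance estimator).** Every agent satisfies $Hz_l=\gamma_l$. With probability at least $1-\alpha$, if $\hat H$ is invertible, then for all $l$,
$$\|\hat H^{-1}\hat\gamma_l-z_l\|_2\le\frac{C_1}{\sigma_{\min}(\hat H)}\sqrt{\frac{d\ln(2md/\alpha)}{n}},$$
where $C_1$ is absolute. Moreover,
$$H\succeq\Big(1-\lambda_{\max}(\mathrm{Corr}\,X)\,\max_jP(X_j=1)\Big)\,\mathrm{diag}(q).$$

Masking thus requires $H$ to be nearly singular, which is impossible for rare, weakly correlated features. When $d=m=1$, this estimator is that of [1] without covariates. If only feature $j$ can be misreported, the $j$th equation reads $q_j^2k_jB_{lj}=(\gamma_l)_j$, so $O_\eta(\varepsilon^{-2}B_{lj}^{-2})$ samples suffice for any $d$. The exponential cost in Theorem 2 is therefore caused by simultaneous misreporting.

## 5 A Worked Example

The constants in Theorem 2 are conservative, so we give an exact calculation with $d=83$. Let $Y$ be binary with $\mathbb E[Y\mid X^*]=1/4+|X^*|/166$, where $|x|$ counts ones. Let $\mu_j=\mu=1/4$ for all $j$.

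**Independent features.** If the true features are independent fair coins, then $\mathrm{MR}_j=0.2$ and $H=(9/64)I$. The covariance estimator is well conditioned.

**Slightly correlated features.** Now let the number of zeros of $X^*$ be Poisson with mean $\Lambda=83/2$, conditioned to be at most 83, and place the zeros uniformly. Prevalences remain approximately $1/2$ and $\mathrm{MR}_j\approx0.2$. Pairwise correlations are approximately $1/82$, and overlap holds with $\eta=2/85$.

The law of $X^*$ is $p^*(y)\propto\Lambda^{83-|y|}\,|y|!$, so $\sum_{j:y_j=1}p^*(y-e_j)=\Lambda p^*(y)$ for $y\ne0$. Also,
$$P(X_j-X_j^*=1,\ X=x)=\mu\sum_{y:y_j=1}p^*(y-e_j)\,P(X=x\mid X^*=y).$$
Summing over $j$ gives $\mathbb E\big[|X|-|X^*|\,\big|\,X\big]=\mu\Lambda\,P(X^*\ne0\mid X)$. Hence
$$\mathbb E[Y\mid X]=\frac3{16}+\frac{|X|}{166}+\frac{P(X^*=0\mid X)}{16}.$$
Consider an honest agent with the same law of reports and baseline $3/16$. The total variation distance between the two agents is $P(X^*=0)/16<3\times10^{-10}$. Although one in five reported diagnoses is false, distinguishing the agents with success probability $2/3$ takes more than $10^9$ samples.

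## 6 Conclusion

Causal descendants continue to identify misreporting rates when every feature can be misreported, but genuine modification can make estimation exponentially expensive. The masking exponent determines this cost for every additive effect matrix. Decision-makers should favor descendants with few manipulable causes, and they can use $\sigma_{\min}(\hat H)$ to judge whether a clean audit is informative.

**Limitations and Broader Impacts.** Our upper bounds assume known additive effects and independent random misreporting. The lower bounds carry over to any larger model, but not necessarily to smaller ones, such as models with conditionally independent descendants. The constants $c$ and $C$ are far apart. The halfspace estimator is a linear program with exponentially many constraints, and we give no efficient algorithm for it. Our hard populations have higher prevalences than typical diagnoses, and we make no claim that real insurers produce them. A nearly singular $H$ is not evidence of fraud, since the honest agent in Lemma 2(a) has the same $H$ as the dishonest one.

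## A Main Proofs

Besides Hoeffding's inequality and Sauer's lemma, we use three published results.

**Fact 1** [23]. If a density $\pi$ on a convex set satisfies $-\nabla^2\ln\pi\succeq Q\succ0$, then $\mathrm{Var}_\pi f\le\mathbb E_\pi[\nabla f^\top Q^{-1}\nabla f]$ for smooth $f$.

**Fact 2** [24, Theorem 5.3]. Let $s$ be uniform on $\{\pm1\}^d$, and let $s^{(i)}$ be $s$ with coordinate $i$ flipped. If $\sum_i(\varphi(s^{(i)})-\varphi(s))^2\le\nu$ everywhere, then $P(|\varphi-\mathbb E\varphi|>t)\le2e^{-t^2/\nu}$.

**Fact 3** [22, Lemma 1]. For $B\in\mathbb R^{m\times d}$ and $\alpha>0$, there is $w\in[0,1]^d$, with at most $m/\alpha$ entries different from 1, such that every column of $V=B\,\mathrm{diag}(w)$ has leverage score at most $\alpha$. That is, $\|V^\top u\|_\infty^2\le\alpha\|V^\top u\|_2^2$ for all $u$.

### A.1 Proofs for Lemma 1 and Theorem 1

Since $Z$ is independent of $(X^*,Y)$,
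$$\mathbb E[h(X)(Y-b-BX)]=-\sum_j\beta_j\,\mathbb E[(X_j-X_j^*)h(X)].$$
We have $(X_j-X_j^*)h(X)=Z_j(1-X_j^*)h(X^j)$ and $(1-X_j)h(X^j)=(1-Z_j)(1-X_j^*)h(X^j)$. Because $Z_j$ is independent of $(X_j^*,X^j)$, the mean of the first is $k_j$ times the mean of the second. This proves (2).

Taking $h=\mathbf 1\{x=0\}$ gives $b=\mathbb E[Y\mid X=0]$. Taking $h=\mathbf 1\{x=e_j\}$ then gives Theorem 1. Both cells have positive probability by Assumptions 1 and 3. ∎

### A.2 Proof for Lemma 2

We construct a family of populations and show that the bias is almost constant whenever the latent variable is approximately centered. We then center it in two ways, one for each part of the lemma.

**Step 1: Constructing the populations.** Fix $s\in\{\pm1\}^d$ and $\lambda\in\mathbb R^m$. Let $V$ have columns $v_j=s_jw_j\beta_j$, and put
$$t_j=\langle v_j,\xi\rangle,\qquad \Omega=\{\xi\in\mathbb R^m:\max_j|t_j|\le1\},\qquad G=VV^\top+e^{-\kappa}I,\qquad\delta=e^{-\kappa}/25.$$
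Neither $\Omega$ nor $G$ depends on $s$. Draw $\xi$ from the density
$$\pi_{s,\lambda}(\xi)\propto\mathbf 1_\Omega(\xi)\,e^{-\langle\lambda,\xi\rangle-\delta\|\xi\|_2^2/2}\prod_j(4+t_j).$$

For any $k\in[0,1]^d$, let the $X_j^*$ be independent given $\xi$, with odds $(3+t_j-k_j)/(1+k_j)\in[1/2,4]$ of being 1. Then $P(X_j^*=1\mid X^*_{-j})$ is an average of numbers in $[1/3,4/5]$, so Assumption 3 holds.

After misreporting with $\mu_j=k_j/(1+k_j)$, we have $P(X_j=0\mid\xi)=1/(4+t_j)$. Thus $q_j\ge1/5$, and $\mathrm{MR}_j\ge k_j/4$ by (1). The joint density of $(\xi,X)$ is
$$p(\xi,x)\propto\mathbf 1_\Omega(\xi)\,e^{-\langle\lambda,\xi\rangle-\delta\|\xi\|_2^2/2}\prod_j(3+t_j)^{x_j},$$
which does not depend on $k$. Moreover, $\mathbb E[X_j-X_j^*\mid\xi,X]=k_jX_j/(3+t_j)$.

Take $k_j=w_j\mathbf 1\{s_j=1\}$ and $k_j'=w_j\mathbf 1\{s_j=-1\}$. The two resulting populations satisfy
$$\mathbb E_{k'}[BX^*\mid X]-\mathbb E_k[BX^*\mid X]=\mathbb E[F\mid X],\qquad F:=\sum_j\frac{v_jX_j}{3+t_j}.\tag{4}$$
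Each coordinate of $F$ lies in $[-1/4,1/4]$. In the interior of $\Omega$,
$$\nabla_\xi\, p=(F-\lambda-\delta\xi)\,p.\tag{5}$$

**Step 2: Concentration of the latent variable.** On $\Omega$,
$$-\nabla^2\ln\pi_{s,\lambda}=\delta I+\sum_j\frac{v_jv_j^\top}{(4+t_j)^2}\succeq\frac G{25}.$$
Let $\mathcal A$ consist of the $d$ vectors $w_j\beta_j$ and the $m$ vectors $(\kappa e^\kappa)^{-1/2}e_l$. By flatness and $G\succeq e^{-\kappa}I$, every $a\in\mathcal A$ has $a^\top G^{-1}a\le1/\kappa$. Fact 1 gives $\mathrm{Var}\langle a,\xi\rangle\le25/\kappa$. This holds for every $\lambda$, hence under every exponential tilt. So $\langle a,\xi\rangle$ is sub-Gaussian about its mean with variance proxy $25/\kappa$.

Call $(s,\lambda)$ *centered* if $|\mathbb E\langle a,\xi\rangle|\le1/4$ for all $a\in\mathcal A$. In that case, with $\mathcal B=\{\max_j|t_j|\ge1/2\}$,
$$P(\mathcal B)\le2d\,e^{-\kappa/800},\qquad\delta\,\mathbb E|\xi_l|\le e^{-\kappa/2}\Big(\frac{\sqrt\kappa}{100}+\frac15\Big)\le e^{-\kappa/4}.$$

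**Step 3: Integrating by parts.** Let $\chi=\min\{1,\,2-2\max_j|t_j|\}$ on $\Omega$ and $\chi=0$ elsewhere. This function is Lipschitz and equals 1 off $\mathcal B$. Since $|V_{lj}|\le1/2$, it satisfies $|\partial_l\chi|\le\mathbf 1_{\mathcal B}$ almost everywhere. By (5), for each $x$,
$$\int\chi\,(F_l-\lambda_l)\,p\,d\xi=\int(\delta\xi_l\chi-\partial_l\chi)\,p\,d\xi.$$
Let $\bar\lambda_l$ be the point of $[-1/4,1/4]$ nearest to $\lambda_l$. Any weighted average of $F_l$ lies in this interval, so replacing $\lambda_l$ by $\bar\lambda_l$ cannot increase the absolute value of the left side. Also, $|(1-\chi)(F_l-\bar\lambda_l)|\le\frac12\mathbf 1_{\mathcal B}$. Summing absolute values over $x$ and $l$, a centered pair satisfies
$$\mathbb E\big\|\mathbb E[F\mid X]-\bar\lambda\big\|_1\le\sum_l\Big(\tfrac32P(\mathcal B)+\delta\,\mathbb E|\xi_l|\Big)\le4md\,e^{-\kappa/800}.\tag{6}$$

**Step 4: Proving (a).** Take $s=\mathbf 1$, so that $k=w$ and $k'=0$. The normalizing constant of $\pi_{s,\lambda}$ is smooth in $\lambda$. It tends to infinity with $\|\lambda\|_2$, because $\Omega$ contains a ball about 0. At a minimizer we have $\mathbb E\xi=0$, so the pair is centered.

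Let $b_0=\frac12(\mathbf 1-B\mathbf 1)$, so that $b_0+Bx\in[1/4,3/4]^m$ for all $x$. For the first agent, draw $Y\in\{0,1\}^m$ given $X^*$ with independent coordinates and mean $b_0+BX^*$. By (4),
$$\mathbb E[Y\mid X]=b_0+BX-\mathbb E[F\mid X].$$

The honest agent has true features $X$ and outcomes $Y'$ with conditional mean $b_0-\bar\lambda+BX\in[0,1]^m$. Given $X$, obtain $Y'_l$ from $Y_l$ by randomly changing only zeros, or only ones, with the probability that produces this mean. Then $P(Y_l'\ne Y_l\mid X)=|\mathbb E[F_l\mid X]-\bar\lambda_l|$, and (6) bounds the total variation distance.

**Step 5: Proving (b).** Take $\lambda=0$, so that $\bar\lambda=0$. For $a\in\mathcal A$, let $\varphi(s)$ be the mean of $\langle a,\xi\rangle$ under $\pi_{s,0}$. The substitution $\xi\mapsto-\xi$ shows that $\varphi(-s)=-\varphi(s)$. Hence $\varphi$ has mean zero under uniform $s$.

Flipping $s_i$ multiplies the unnormalized density by $\rho_i=(4-t_i)/(4+t_i)\ge3/5$. With all moments taken under $\pi_{s,0}$,
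$$\varphi(s^{(i)})-\varphi(s)=\frac{\mathrm{Cov}(\langle a,\xi\rangle,\rho_i)}{\mathbb E\rho_i}.$$
Let $z\in\mathbb R^d$ be a unit vector. Since $|d\rho_i/dt_i|\le8/9$, the gradient of $\sum_iz_i\rho_i$ has the form $Vz'$ with $\|z'\|_2\le1$. As $V^\top G^{-1}V\preceq I$, Fact 1 gives $\mathrm{Var}\sum_iz_i\rho_i\le25$. Applying Cauchy–Schwarz and maximizing over $z$,
$$\sum_i\big(\varphi(s^{(i)})-\varphi(s)\big)^2\le\frac{25}9\cdot\frac{25}\kappa\cdot25\le\frac{1737}\kappa.$$
By Fact 2 and a union bound, a centered pair $(s,0)$ exists whenever $2(d+m)e^{-c_0\kappa}<1$. Otherwise $4md\,e^{-c_0\kappa}\ge1$, so the distance bound is trivial and any $s$ will do.

Give both agents the outcome law
$$P(Y=y\mid X^*)=2^{-m}\Big(1+\sum_l(2y_l-1)\big(2(b_0+BX^*)_l-1\big)\Big),\qquad y\in\{0,1\}^m.$$
It is nonnegative because $\sum_{l,j}|B_{lj}|\le1$, and its mean is $b_0+BX^*$. It is affine in $X^*$, so the law of $Y$ given $X$ is the same expression evaluated at $\mathbb E[X^*\mid X]$. By (4), the two agents are within total variation distance $\mathbb E\|\mathbb E[F\mid X]\|_1$, and (6) applies. ∎

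### A.3 Proof for Lemma 3

We reweight the population through the features with small coefficients. If all halfspace moments nearly vanished, this would drive the odds of the dominant feature below zero.

**Step 1: Isolating the dominant feature.** By relabeling and dividing $(v,\lambda)$ by a nonzero scalar, assume $v_1=\|v\|_\infty=1$. Let $\Delta$ be the maximum in the statement. Put
$$K=\|v\|_2^2\ge1,\qquad T=2/\theta\ge4,\qquad J=\{j:|v_j|>1/(2T)\}.$$
Then $1\in J$ and $|J|\le4T^2K$.

For $i\in\{0,1\}$, let $E_i=\{x_1=i,\ x_{J\setminus\{1\}}=0\}$. For functions $f$ of $x_{J^c}$, define
$$\langle f\rangle_i=\frac{\mathbb E[\mathbf 1_{E_i}f]}{P(E_0)},\qquad Af(x)=\sum_{j\notin J}v_j(1-x_j)f(x^j)-\lambda f(x).$$
Overlap gives $P(E_0)\ge\theta^{|J|}$, and $\langle f\rangle_1\le\frac T2\langle f\rangle_0$ for $f\ge0$.

The operator $h\mapsto\sum_jv_j(1-x_j)h(x^j)-\lambda h(x)$ sends $\mathbf 1_{E_0}f$ to $\mathbf 1_{E_0}Af$. It sends $\mathbf 1_{E_1}f$ to $\mathbf 1_{E_1}Af+\mathbf 1_{E_0}f$.

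Call $f$ *admissible* if it is a nonnegative, nondecreasing function of a linear form in $x_{J^c}$. Then $f=\int_0^{\max f}\mathbf 1\{f>y\}\,dy$. Each $\mathbf 1_{E_i}\mathbf 1\{f>y\}$ lies in $\mathcal H$, as one sees by putting large weights on the coordinates in $J$. So, with $\Delta'=\Delta/P(E_0)$, every admissible $f$ satisfies
$$|\langle Af\rangle_0|\le\Delta'\max f,\qquad|\langle Af\rangle_1+\langle f\rangle_0|\le\Delta'\max f.\tag{7}$$

Finally, let $S(x)=\sum_{j\notin J}v_j(1-x_j)-\lambda$. From the definition of $A$,
$$|f(x^j)-f(x)|\le L|v_j|f(x)\ \text{ for all }x\text{ and }j\notin J\quad\Longrightarrow\quad|Af-Sf|\le LKf.\tag{8}$$

**Step 2: Bounding the tail of $S$.** Let $\sigma=9TK$ and $f=\exp(2T\min\{S,\sigma\})$. This $f$ is admissible. Since $2T|v_j|\le1$ for $j\notin J$, it satisfies (8) with $L=4T$. By (7),
$$\langle(S-4TK)f\rangle_0\le\Delta'e^{2T\sigma}.$$
Where $S<4TK$, we have $(4TK-S)f\le e^{8T^2K}$. Where $S\ge\sigma$, we have $(S-4TK)f\ge\frac12Se^{2T\sigma}$. Elsewhere the integrand is nonnegative. Therefore
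$$\langle S\,\mathbf 1\{S\ge\sigma\}\rangle_0\le2e^{-10T^2K}+2\Delta'.\tag{9}$$

**Step 3: Reweighting.** For $t\in[0,T]$, let
$$f_t(x)=e^{-\lambda t}\prod_{j\notin J}(1+tv_j)^{1-x_j}.$$
Each $1+tv_j$ lies in $[1/2,3/2]$. Hence $0<f_t\le e^{tS}$, $\ f_t(x^j)\le2f_t(x)$, and $\partial_tf_t=Af_t$.

Put $M=2e^{T\sigma}$ and $g_t=\min\{f_t,M\}$. The function $g_t$ is admissible and Lipschitz in $t$. Both $f_t$ and $g_t$ satisfy (8) with $L=2T$. For almost every $t$, we can define $D_t=Ag_t-\partial_tg_t$.

If $S(x)<\sigma$, then $f_t(x)<M/2$. The cap is then inactive at $x$ and at every $x^j$, so $D_t(x)=0$.

If $S(x)\ge\sigma$, then $|Ag_t-Sg_t|\le2TKM\le MS$. Also $|\partial_tg_t-Sg_t|\le MS$, since either $\partial_tg_t=0$, or $g_t=f_t$ and $\partial_t g_t=Af_t$.

Thus $|D_t|\le2MS\,\mathbf 1\{S\ge\sigma\}$, and (9) gives
$$\langle|D_t|\rangle_0\le8e^{-T^2K}+4M\Delta'.\tag{10}$$

**Step 4: Using positivity.** Let $\Phi_i(t)=\langle g_t\rangle_i$ and $\zeta=8e^{-T^2K}+5M\Delta'$. By (7), (10) and overlap, for almost every $t$,
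$$|\Phi_0'|\le\zeta,\qquad|\Phi_1'+\Phi_0|\le\zeta T/2.$$
Since $g_0=1$, we have $\Phi_0(0)=1$ and $\Phi_1(0)\le T/2$. Integrating,
$$0\le\Phi_1(T)\le\frac T2-\int_0^T(1-\zeta t)\,dt+\frac{\zeta T^2}2=-\frac T2+\zeta T^2.$$
So $\zeta\ge1/(2T)$. As $8e^{-T^2K}\le1/(4T)$, it follows that
$$\Delta'\ge\frac1{20TM}=\frac{e^{-9T^2K}}{40T}\ge e^{-10T^2K}.$$
Therefore $\Delta\ge\theta^{4T^2K}e^{-10T^2K}=e^{-C_\theta K}$. ∎

### A.4 Proof for Theorem 2

**Step 1: Changing the accuracy.** Let $t\ge1$ and $t\varepsilon\le1$. Replacing a weight $w_j\ge\varepsilon$ by $\max\{w_j,t\varepsilon\}$ multiplies $\|V^\top u\|_\infty^2$ by at most $t^2$ and does not decrease $\|V^\top u\|_2^2$. Hence
$$\kappa_j(t\varepsilon)\ge\kappa_j(\varepsilon)/t^2.\tag{11}$$

**Step 2: The lower bound.** Apply Lemma 2(a) to weights attaining $\kappa_j(10\varepsilon)$. The two values of $\mathrm{MR}_j$ differ by at least $10\varepsilon/4>2\varepsilon$. An estimator that succeeds for both agents forces their $n$-sample laws to be at total variation distance at least $1/3$. So
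$$4nmd\,e^{-c_0\kappa_j(10\varepsilon)}\ge1/3,$$
and (11) gives the claim with $c=c_0/100$. For estimators that are given $b$, use Lemma 2(b) instead.

**Step 3: Uniform convergence.** Set
$$\theta=\eta/2,\qquad\varepsilon'=\eta\varepsilon/2,\qquad\kappa=\kappa_j(\varepsilon')+1,\qquad r=\frac{e^{-(C_\theta+1)\kappa}}{5\sqrt m}.$$
By Sauer's lemma, $|\mathcal H|\le2^{(d+1)^2}$. For each $h$, the vector $\hat\Gamma$ is built from the sample means of $h(X)(Y-BX)_l$, $\ h(X)$ and $(1-X_i)h(X^i)$. Each of these $m+1+d$ variables has range of length at most 2. By Hoeffding's inequality, all the sample means are within $r$ of their expectations with probability at least $2/3$, provided
$$n\ge2r^{-2}\ln\big(6(m+d+1)2^{(d+1)^2}\big).$$
By (11), $\kappa\le4\eta^{-2}\kappa_j(\varepsilon)+1$. Since $\kappa_j(\varepsilon)\ge1$, the least such $n$ is at most $(md)^2e^{C\kappa_j(\varepsilon)}$ for some $C$ depending only on $\eta$.

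On this event, $\|\hat\Gamma-\Gamma\|_\infty\le5r/2$ uniformly in $(h,b',k')$. The true pair $(b,k)$ is feasible and has $\Gamma=0$. Hence
$$\|\Gamma(h;\hat b,\hat k)\|_\infty\le5r\quad\text{for all }h\in\mathcal H.\tag{12}$$

**Step 4: From moments to rates.** Let $z\in[-1,1]^d$ have $|z_j|\ge\varepsilon'$. Flatness is unaffected by column signs, so $B\,\mathrm{diag}(z)$ is not $\kappa$-flat. There is then a unit vector $u$ for which $v=\mathrm{diag}(z)B^\top u$ satisfies $\kappa\|v\|_\infty^2>\|v\|_2^2+e^{-\kappa}$. In particular,
$$\|v\|_2^2/\|v\|_\infty^2<\kappa,\qquad\|v\|_\infty>e^{-\kappa}.\tag{13}$$

Suppose that $|\hat k_j-k_j|\ge\varepsilon'$. Take $z=\hat k-k$ and $\lambda=\langle u,\hat b-b\rangle$. By Lemma 1,
$$\langle u,\Gamma(h;\hat b,\hat k)\rangle=\mathbb E\Big[\sum_iv_i(1-X_i)h(X^i)-\lambda h(X)\Big].$$
Since $X_i^*$ is independent of $X_{-i}$ given $X^*_{-i}$,
$$P(X_i=0\mid X_{-i})=(1-\mu_i)P(X_i^*=0\mid X_{-i})\in[\eta/2,\,1-\eta].$$
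So Lemma 3 applies. With (13), it gives an $h\in\mathcal H$ such that
$$|\langle u,\Gamma(h;\hat b,\hat k)\rangle|>e^{-(C_\theta+1)\kappa}=5r\sqrt m,$$
which contradicts (12). Thus $|\hat k_j-k_j|<\varepsilon'$.

Next, (13) with $z=\varepsilon'e_j$ gives $e^{-\kappa}<\varepsilon'\|\beta_j\|_2\le\varepsilon'\sqrt m/2$. As $e^{-C_\theta}\le\eta$, we get $r\le\eta^2\varepsilon/20$. The choice $h\equiv1$ in Step 3 shows that $|\hat q_j-q_j|\le r$, and overlap gives $1-q_j\ge\eta$. By (1),
$$|\widehat{\mathrm{MR}}_j-\mathrm{MR}_j|\le\frac{\varepsilon'}\eta+\frac{2r}{\eta^2}\le\varepsilon.\qquad∎$$

### A.5 Proofs for Corollaries 1 and 2

*Corollary 1.* Let $w$ attain $\kappa=\kappa_j(\varepsilon)$, and put $L=\max_iw_i|B_{li}|\ge\varepsilon|B_{lj}|$. Taking $u=e_l$ in (3),
$$\kappa\le\sum_i\frac{w_i^2B_{li}^2}{L^2}+\frac{e^{-\kappa}}{L^2}\le K_{lj}(\varepsilon)+\frac{e^{-\kappa}}{\varepsilon^2B_{lj}^2}.$$
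The last term is at most 1 when $\kappa\ge2\ln(1/(\varepsilon|B_{lj}|))$, which gives the upper bound.

For $m=1$, take $w_i=\min\{1,\varepsilon|B_{1j}|/|B_{1i}|\}$, with $w_i=1$ if $B_{1i}=0$. Then $w_j=\varepsilon$, and $v=(w_iB_{1i})_i$ satisfies $\|v\|_2^2=K_{1j}(\varepsilon)\|v\|_\infty^2$. So $B\,\mathrm{diag}(w)$ is $K_{1j}(\varepsilon)$-flat. ∎

*Corollary 2.* For (a), apply Fact 3 with $\alpha=2m/d$. It gives a vector $w$ with at least $d/2$ entries equal to 1 such that $B\,\mathrm{diag}(w)$ is $d/(2m)$-flat. Lemma 2(a) gives the claim.

For (b), split the features into $m$ groups of size at most $\lceil d/m\rceil$. Set $B_{lj}=1/(2d)$ if $j$ is in group $l$, and $B_{lj}=0$ otherwise. Corollary 1 gives $\kappa_j(\varepsilon)\le\lceil d/m\rceil+1+2\ln(2d/\varepsilon)$, and Theorem 2 gives the claim. ∎

### A.6 Proof for Theorem 3

Take $h(x)=x_i-\mathbb EX_i$ in Lemma 1. For $j\ne i$, we have $\mathbb E[(1-X_j)h(X^j)]=-\mathrm{Cov}(X_i,X_j)$. For $j=i$, it equals $q_i^2=q_i-\mathrm{Var}(X_i)$. Hence $Hz_l=\gamma_l$.

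Every entry of $\hat H$ and $\hat\gamma_l$ is a fixed quadratic polynomial in sample means of bounded variables. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all entries have error $O\big(\sqrt{\ln(2md/\alpha)/n}\big)$. Since $\|z_l\|_1\le1/2$, the same holds for each coordinate of
$$\hat\gamma_l-\hat Hz_l=(\hat\gamma_l-\gamma_l)-(\hat H-H)z_l.$$
Taking the $\ell_2$ norm and multiplying by $\hat H^{-1}$ gives the error bound.

Finally,
$$\mathrm{Cov}(X)\preceq\lambda_{\max}(\mathrm{Corr}\,X)\,\mathrm{diag}\big(q_j(1-q_j)\big)\preceq\lambda_{\max}(\mathrm{Corr}\,X)\,\max_j(1-q_j)\,\mathrm{diag}(q),$$
which gives the lower bound on $H$. ∎
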